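# Tight Bounds on the Number of Worker Clusters for Crowdsourcing and Their Application to Zipf Workloads

Claude

*Autonomous unpublished manuscript*

## Abstract

Worker clustering is a standard remedy for crowds in which most workers give only a few labels. It replaces a continuum of confusion matrices by $L$ representatives. Imamura, Sato, and Sugiyama proposed such a model for workloads that follow Zipf's law and studied the choice of $L$ experimentally. In this paper, we determine how much can be gained by increasing $L$. Suppose that a worker labels $N$ tasks with probability of order $N^{-\alpha}$, where $\alpha>2$. For binary tasks and every smooth crowd, the best $L$-cluster model misses the optimal error exponent by $\Theta(L^{-(\alpha-1)})$. This is the order of the fraction of workers who give more than $L$ labels. For $K$ classes and any class prior, the worst-case order is $L^{-2(\alpha-1)/(K(K-1))}$. The lower bound holds even if all model parameters are tuned with access to the ground truth, and a moment-matching construction attains it.

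## 1. Introduction

Crowdsourcing services collect several noisy labels for each task and aggregate them. In the Dawid and Skene (DS) model, each worker has an individual confusion matrix (Dawid & Skene, 1979). These matrices are hard to estimate in the *laissez-faire setting* of Imamura et al. (2018), where the number of labels per worker follows Zipf's law. Their worker clustering (WC) model therefore allows only $L$ different matrices. In their experiments the error tends to fall as $L$ grows. How fast can it fall when the crowd is not really made of finitely many types?

Their minimax lower bound cannot answer this question. It takes the confusion matrices as given, and it is at most $1/n$ for $n$ tasks. An answer has to overcome two difficulties.

First, a model need not fit the crowd in order to classify well, because a weighted vote is unchanged when all weights are rescaled. For example, take two equally likely clusters with accuracies $1/2\pm\varepsilon$. A worker with $s$ correct answers out of $d$ receives weight about $8\varepsilon^2(2s-d)$. Two clusters thus produce $d+1$ evenly spaced weights, so a lower bound for density approximation is not enough.

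Second, the same clusters must serve all workloads. Occasional workers call for the right moments, while prolific workers call for a fine grid.

To handle the first difficulty, we prove that any nearly optimal model must use nearly the true scale of weights. We then show that it cannot resolve workers with many more than $L^{2/D}$ labels, where $D=K(K-1)$. To handle the second, we match moments separately in each cell of a grid. The resulting bounds agree up to constant factors.

## 2. Related Work

**Table 1.** Comparison with earlier work.

| | Optimal error or exponent | Zipf workloads | Worker clusters | Rate in $L$ |
|---|---|---|---|---|
| Moreno et al. (2015) | – | – | ✓ | – |
| Gao et al. (2016) | ✓ | – | – | – |
| Ok et al. (2016) | ✓ | – | – | – |
| Imamura et al. (2018) | – | ✓ | ✓ | – |
| This work | ✓ | ✓ | ✓ | ✓ |

Venanzi et al. (2014), Moreno et al. (2015), and Imamura et al. (2018) proposed models with worker clusters. To our knowledge, no rate was known for the classification loss caused by limiting the number of clusters.

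Gao et al. (2016) identified the optimal exponent of the DS model as a Chernoff information. Ok et al. (2016) proved that belief propagation with the true prior is optimal for constant workloads and large redundancy. We borrow their device of revealing the truths of other tasks. Our benchmark exponent is a Chernoff–Hellinger divergence in the sense of Abbe & Sandon (2015). Our contribution is the gap between this benchmark and the best $L$-cluster model.

Discrete approximation of a population has also been studied outside crowdsourcing. Quantization has squared error of order $L^{-2/D}$ (Graf & Luschgy, 2000), and this rate appears in the grouped panel estimators of Bonhomme et al. (2022). We use the volume argument behind it. Local moment matching was used by Zhang (2009) and by Ma et al. (2024), who obtained sharp bounds for approximating Gaussian mixture densities. Hernández (2026) studied the log-loss of moment-matched beta priors for units with unequal sample sizes. These results concern estimation or prediction losses, which do not have the scale invariance described above.

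## 3. Laissez-Faire Crowd and Worker Clustering Model

Let $\mathbb S$ be the set of $K\times K$ stochastic matrices with positive entries, and let $\mathbb S_\delta$ be the subset with all entries at least $\delta$. We identify their affine hull with $\mathbb R^D$, where $D=K(K-1)$, and write $\|\cdot\|$ for the Euclidean norm.

The truths $G_1,\dots,G_n\in[K]$ are drawn independently from a positive class prior $\rho$. The workload distribution $(p_N)_{N\ge1}$ has mean $\bar N$. There are $m=\lfloor rn/\bar N\rfloor$ workers, so a task receives about $r$ labels.

Worker $j$ independently draws a confusion matrix $\pi^j$ from a distribution $\mu$, which we call the *crowd*. The worker also draws a workload $N_j\sim p$ and a uniformly random set $A_j$ of $\min(N_j,n)$ tasks. Each task $i\in A_j$ independently receives the label $X_{ij}=x$ with probability $\pi^j_{G_ix}$. The loss is
$$\mathscr L(\hat G,G)=\frac1n\sum_{i=1}^n\mathbf 1\{\hat G_i\ne G_i\}.$$

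A *history* is a matrix $H$ of nonnegative integers, where $H_{gx}$ counts the answers $x$ given to tasks of class $g$. Its total is $|H|$. For a distribution $\lambda$ on $\mathbb S$, put
$$\pi^H=\prod_{g,x}\pi_{gx}^{H_{gx}},\qquad M_\lambda(H)=\int\pi^H\,d\lambda(\pi).$$

An *$L$-cluster model* consists of a positive class prior $\rho'$ and a distribution $\lambda$ on $\mathbb S$ with at most $L$ atoms. Let $H_j(G')$ be the history of worker $j$ under candidate truths $G'$. Summing out the cluster memberships gives the posterior
$$P_{\lambda,\rho'}(G'\mid X)\propto\prod_i\rho'_{G'_i}\prod_jM_\lambda(H_j(G')).\tag{1}$$

We call $\hat G$ a *mode* if each $\hat G_i$ maximizes (1) when the other coordinates are fixed, with ties going to the smallest class. The MAP estimate, defined as the lexicographically first global maximizer, is a mode.

## 4. Error Analysis

We first define the benchmark. Let $e_{gx}$ be the matrix units, and put
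$$\theta^\lambda_{gx}(H)=\frac{M_\lambda(H+e_{gx})}{M_\lambda(H)},\qquad W^\lambda_{gh}(H,x)=\log\frac{\theta^\lambda_{hx}(H)}{\theta^\lambda_{gx}(H)}.$$
Thus $\theta^\lambda(H)$ is the posterior mean confusion matrix, and $W^\lambda_{gh}$ is the weight of a vote for $h$ against $g$.

The author of a typical label has answered $d$ other tasks with probability $\nu_d=(d+1)p_{d+1}/\bar N$. Let $P^d_\pi$ be the multinomial law with $d$ trials and cell probabilities $\rho_g\pi_{gx}$. We write $\mathbb E_d$ for expectation over $\pi\sim\mu$ and $H\sim P^d_\pi$. For a *symbol* $z=(H,x)$, define
$$f(H)=\nu_{|H|}\int P^{|H|}_\pi(H)\,d\mu(\pi),\qquad P_g(z)=f(H)\,\theta^\mu_{gx}(H),$$
and set
$$I_{gh}=1-\min_{0\le s\le1}\sum_zP_g(z)^{1-s}P_h(z)^s,\qquad I=\min_{g\ne h}I_{gh}.$$

A pair is *hardest* if $I_{gh}=I$. The problem is *balanced* if the hardest pairs form a connected graph on $[K]$. Every binary problem is balanced.

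We give the WC model the benefit of an oracle that sees the data and the truth, and then chooses both the parameters and the mode:
$$e_L(r)=\liminf_{n\to\infty}\mathbb E\min\{\mathscr L(\hat G,G):\hat G\text{ is a mode of some }L\text{-cluster model}\}.$$
The exponent lost by clustering is
$$\Delta_L=I+\limsup_{r\to\infty}\frac1r\log e_L(r).$$

**Assumption 1.** All $p_N$ are positive, and $\bar N<\infty$. The crowd has density $\psi^2$, where $\psi\in C^1(\mathbb R^D)$ vanishes outside some $\mathbb S_\delta$ with $\delta>0$. The rows of the mean confusion matrix are distinct.

Adversarial workers and nonuniform class priors are allowed. Positive constants $c,C$ may depend on $(K,\rho,\mu,p)$ and may change from line to line. They never depend on $L$ or on the fitted model.

**Theorem 1.** *Under Assumption 1, the following hold.*

*(a) Every estimator satisfies $\liminf_r\frac1r\log\liminf_n\mathbb E\mathscr L(\hat G,G)\ge-I$.*

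*(b) Let $D_*=D$ if the problem is balanced and $D_*=2$ otherwise. For every $L$, with $k=L^{1/D_*}$,*
$$\liminf_{r\to\infty}\frac1r\log e_L(r)\ \ge\ -I+\frac c{k^2}\sum_{d\ge Ck^2}\nu_d.$$
*The bound also holds if the loss of a mode is replaced by the expected loss of a draw from (1).*

The proof is in Appendix A. Because of the oracle, the bound covers every method of fitting the parameters.

The last assertion also says something about arbitrary inference algorithms. By the triangle inequality, the true error of any estimate plus the expected error that the fitted model assigns to it obeys the same bound.

## 5. Moment-Matched Worker Clustering Model

We now construct a model that attains the bound. We use Richter's theorem (Richter, 1957): given a finite measure on a measurable space and $J$ integrable functions, some nonnegative measure with at most $J$ atoms gives these functions the same integrals.

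Fix a degree $\ell$ and a power of two $k$. Partition $\mathbb R^D$ into dyadic cubes of side $1/k$. In each cube $B$, replace $\mu|_B$ by at most $\binom{\ell+D}D$ atoms in $B\cap\mathbb S_\delta$ that preserve all moments of degree at most $\ell$. The resulting distribution $\lambda_k$ has $O(k^D)$ atoms.

**Theorem 2.** *Under Assumption 1, for every $a>0$ there is a constant $C_a$ with the following property. For every $L$, some $L$-cluster model with class prior $\rho$ has a MAP estimate satisfying*
$$\limsup_{r\to\infty}\frac1r\log\limsup_{n\to\infty}\mathbb E\mathscr L(\hat G,G)\ \le\ -I+\frac{C_a}{L^{2/D}}\sum_d\nu_d\min\Big\{1,\frac d{L^{2/D}}\Big\}^a.$$

The proof is in Appendix B. Letting $L\to\infty$ and using Theorem 1(a) shows that $I$ is the optimal exponent over all estimators.

**Corollary 3.** *Suppose also that $p_N\asymp N^{-\alpha}$ with $\alpha>2$. Then*
$$cL^{-(\alpha-1)}\le\Delta_L\le CL^{-2(\alpha-1)/D}.$$
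*For every balanced problem, and in particular for every binary problem,*
$$\Delta_L\asymp L^{-2(\alpha-1)/D}\asymp\mathbb P(N>L^{2/D}).$$

Indeed, $\nu_d\asymp(d+1)^{1-\alpha}$. For $a>\alpha-2$, both $\sum_{d\ge Ck^2}\nu_d$ and $\sum_d\nu_d\min\{1,d/k^2\}^a$ have order $k^{4-2\alpha}$.

## 6. Examples

### 6.1 Bounded and Zipf Workloads

If workloads are bounded by $N_0$, then $\binom{N_0+D}D$ clusters reproduce the true posterior exactly, by Richter's theorem. If workloads have exponential tails, Theorem 2 shows that $\Delta_L$ decays faster than any power of $L$.

Under Zipf's law, a balanced problem needs $\Theta(\varepsilon^{-D/(2\alpha-2)})$ clusters to lose at most $\varepsilon$. For $\alpha=3$, this is of order $\varepsilon^{-1/2}$ with two classes and $\varepsilon^{-3}$ with four.

### 6.2 Balanced Crowds for Every Class Prior

A crowd that is invariant under renaming the classes is balanced when $\rho$ is uniform. The following construction works for every $K$, $\rho$, and $p$.

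Let $u$ be the uniform probability vector, and let $e_h$ be the coordinate vectors. Choose centers $u_1=u$ and $u_h=u+t_h(e_h-u)$ for $h\ge2$, with $t_h\in[0.9t,1.1t]$. Let row $g$ be $u_g+\varepsilon\zeta_g$, where the $\zeta_g$ are i.i.d. bounded zero-sum vectors whose density has a $C^1$ square root.

Since the rows are independent, $I_{gh}$ depends only on the laws of rows $g$ and $h$. It is continuous in their centers by dominated convergence. Posterior means lie within $O(\varepsilon)$ of the centers, so Taylor expansion gives
$$I_{gh}=\tfrac K8\|u_g-u_h\|^2+O(t^3+\varepsilon).$$

Take $\varepsilon=t^3$ with $t$ small, and put $\gamma=(K-1)t^2/8$. Then
$$I_{1h}=\gamma(t_h/t)^2+O(t^3),\qquad I_{hh'}\ge1.62\gamma-O(t^3)\quad(2\le h<h').$$
By the intermediate value theorem, each $t_h$ can be chosen so that $I_{1h}=\gamma$. The hardest pairs then form a star. Hence the power of $L$ in the upper bound of Corollary 3 cannot be improved for any $K$ or $\rho$.

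## 7. Conclusions

We determined the order of the error exponent lost by worker clustering under Zipf workloads. The result is tight for every smooth binary crowd, and it is tight in the worst case for every number of classes and every class prior. For unbalanced problems with $K\ge3$, our two bounds leave a gap.

The theorems measure the limits of the model. The construction uses $\mu$, and we make no claim about the cost of computing the MAP estimate. Variational approximations are covered only through the remark after Theorem 1.

## A. Proof of Theorem 1

Let $b=\log(1/\delta)$, and let $s_{gh}$ be the minimizer in the definition of $I_{gh}$. Since $P_g\ne P_h$ and $|W^\mu_{gh}|\le b$, we have $0<s_{gh}<1$. When the pair is fixed, we drop its subscripts and put $Q=P_g^{1-s}P_h^s$. Then
$$\sum_zQ=1-I_{gh},\qquad\sum_zQW^\mu=0,\qquad\delta f(H)\le Q(H,x)\le f(H).\tag{2}$$

For $i\in A_j$, let $z_{ij}$ consist of the true history of worker $j$ on $A_j\setminus\{i\}$ and the answer $X_{ij}$. The *profile* $\xi$ of task $i$ counts how often each symbol occurs among the $z_{ij}$. If all tasks sharing a worker with $i$ are labeled correctly, the log-odds of $h$ against $g$ in (1) are
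$$\log(\rho'_h/\rho'_g)+\sum_z\xi(z)W^\lambda_{gh}(z).\tag{3}$$

**Lemma 4.** *For fixed $r$, the fraction of tasks with truth $g$ and profile $\xi$ converges in probability to $\rho_g\Pi_g(\xi)$, where*
$$\Pi_g(\xi)=e^{-r}\prod_z\frac{(rP_g(z))^{\xi(z)}}{\xi(z)!}.$$

*Proof.* Condition on a sequence of truths whose class frequencies converge to $\rho$. The workers are then independent, and for each fixed $z$,
$$\mathbb P(i\in A_j)=\frac{\bar N+o(1)}n,\qquad\mathbb P(i\in A_j,\ z_{ij}=z)=\frac{\bar NP_{G_i}(z)+o(1)}n.\tag{4}$$
Two given tasks share a worker with probability at most $m\,\mathbb E[\min(N,n)^2]/n^2$. This tends to zero because $\bar N<\infty$. Their profiles therefore converge to independent Poisson profiles, and Chebyshev's inequality applies. ∎

We measure the distance between the true weights and rescaled model weights by
$$\Phi_{gh}(\lambda,T)=\sum_{H,x}f(H)\min\big\{1,\big(W^\mu_{gh}(H,x)-TW^\lambda_{gh}(H,x)\big)^2\big\}.$$
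Let
$$\Phi_L=\inf_\lambda\ \max_{\{g,h\}\text{ hardest}}\ \inf_{T\in\mathbb R}\Phi_{gh}(\lambda,T),$$
where $\lambda$ has at most $L$ atoms.

**Lemma 5.** *Theorem 1(a) holds, and $\liminf_r\frac1r\log e_L(r)\ge-I+c\Phi_L$. The latter bound also holds for posterior draws.*

*Proof.* Fix $N_0$, and call a symbol *light* if $|H|<N_0$. In this proof, sums run over light symbols and profiles are supported on them. We write $\epsilon_0$ for quantities that vanish as $N_0\to\infty$, uniformly in $r$ and the model.

First, fix a hardest pair. Suppose that $|v|\le1/2$ and $|\xi-rQ(1+v)|\le1$ pointwise. Stirling's formula, (2), and the inequality $(1+v)\log(1+v)-v\le v^2$ give
$$-\frac1r\log\Pi_g(\xi)\le I+\sum Qv^2+s\sum QvW^\mu+\epsilon_0+O\Big(\frac{\log r}r\Big),\tag{5}$$
uniformly in $v$. The same holds for $\Pi_h$ with $s-1$ in place of $s$.

Given all labels and all other truths, the true posterior of $G_i$ depends only on its profile. The limiting error of any estimator is therefore at least $\min\{\rho_g\Pi_g(\xi),\rho_h\Pi_h(\xi)\}$. Taking $v=0$ and then $N_0\to\infty$ proves Theorem 1(a).

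Second, fix a model and a hardest pair with $\inf_T\Phi_{gh}(\lambda,T)\ge\Phi_L$. Let $\sigma=\min(s,1-s)$ and
$$v=\frac\sigma2\operatorname{clip}_{[-1,1]}(W^\mu-TW^\lambda).$$
By the intermediate value theorem, we can choose $T$ so that $\sum QvW^\lambda=0$. Then
$$\sigma\sum QvW^\mu=\sigma\sum Qv(W^\mu-TW^\lambda)\ge2\sum Qv^2,\qquad\sum Qv^2\ge c\Phi_L-\epsilon_0.$$

The two real vectors $rQ(1\pm v)$ give the same value in (3). If this value ranks $h$ above $g$, taking the tie rule into account, round $rQ(1-v)$ to integers without decreasing (3). Otherwise, round $rQ(1+v)$ without increasing (3). In either case, (5) gives a class $g'$ and a profile $\xi$ on which the model ranks another class above $g'$, with
$$\Pi_{g'}(\xi)\ge\vartheta_r:=\exp\{-r(I-c\Phi_L+\epsilon_0)-O(\log r)\}.\tag{6}$$
The threshold $\vartheta_r$ does not depend on the model.

Finally, let $\mathcal B$ be the set of tasks with this truth and profile. For each $i\in\mathcal B$, a mode must mislabel $i$ or a task sharing a worker with $i$. A posterior draw does so with probability at least $1/2$.

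A mislabeled task with $t$ workers accounts for at most $1+N_0t$ members of $\mathcal B$. The number $t$ is binomial with mean at most $r$, so $\mathbb E[(1+N_0t)\mathbf 1\{t>r^2\}]\le e^{-3r}$ for large $r$. Only finitely many pairs $(g',\xi)$ satisfy (6), so Lemma 4 applies to all of them at once. Thus, even when the model depends on the data and the truth,
$$e_L(r)\ge\frac{\frac12\vartheta_r\min_g\rho_g-e^{-3r}}{1+N_0r^2}.$$
Let $r\to\infty$ and then $N_0\to\infty$. ∎

The next lemma removes the freedom to rescale.

**Lemma 6.** *For every $\varepsilon>0$ there is $c_\varepsilon>0$ such that $\Phi_{gh}(\lambda,T)\ge c_\varepsilon$ for all $g\ne h$, all distributions $\lambda$ on $\mathbb S$, and all $T$ with $|T-1|\ge\varepsilon$.*

*Proof.* Otherwise, there are sequences with $|T_i-1|\ge\varepsilon$ and $T_iW^{\lambda_i}(z)\to W^\mu(z)$ for every $z$. Since $W^\mu\not\equiv0$, we may assume $T_i\ne0$. Pass to a subsequence on which $1/T_i\to t\in[-\infty,\infty]\setminus\{1\}$ and, for every $H$, row $g$ of $\theta^{\lambda_i}(H)$ converges to a probability vector $q(H)$.

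Write $H\sim H'$ if $H'$ arises from $H$ by moving counts between rows $g$ and $h$ within columns. Each move changes $\log M_\lambda$ by a value of $\pm W^\lambda$. Hence $H\sim H'$ implies
$$T_i\log\frac{\theta^{\lambda_i}_{gx}(H')}{\theta^{\lambda_i}_{gx}(H)}\longrightarrow a_x(H,H'):=\log\frac{\theta^\mu_{gx}(H')}{\theta^\mu_{gx}(H)}.\tag{7}$$

Choose a rational matrix $\pi$ with $\psi(\pi)\ne0$. For $x\ne y$, put $E=e_{hx}-e_{gx}+e_{gy}-e_{hy}$. Let $\tau$ be small and rational, and let $d$ run through the factorials. For large $d$, the matrices $H=d\pi$ and $H'=d(\pi+\tau E)$ are histories with $H\sim H'$.

The posterior given $d\pi$ is proportional to $\exp\{-d\sum_a\mathrm{KL}(\pi_{a*}\|\pi'_{a*})\}\,d\mu(\pi')$, so it concentrates at $\pi$. Thus $\theta^\mu(H)\to\pi$, and likewise $\theta^\mu(H')\to\pi+\tau E$.

Suppose first that $t$ is infinite. Fix $|\tau|$ and a large $d$, and choose $x$ with $q_x(H)>0$. The two signs of $\tau$ give opposite signs of $a_x$. For one of them, (7) forces $\theta^{\lambda_i}_{gx}(H')\to\infty$, which is impossible.

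Now suppose that $t$ is finite. Put $\beta(u)=(u^t-1)/t$, with $\beta=\log$ when $t=0$. Row $g$ sums to one at both $H$ and $H'$, so (7) gives $\sum_wq_w(H)\beta(e^{a_w})=0$. Let $d\to\infty$ along a subsequence on which $q(d\pi)\to q$. We obtain
$$q_x\,\beta(1-\tau/\pi_{gx})+q_y\,\beta(1+\tau/\pi_{gy})=0$$
for all small rational $\tau$, and hence for all small $\tau$. Differentiating twice at zero gives
$$(t-1)\big(q_x/\pi_{gx}^2+q_y/\pi_{gy}^2\big)=0.$$
Choosing $x$ with $q_x>0$ yields $t=1$, a contradiction. ∎

**Lemma 7.** *Let $\lambda$ be any distribution on $\mathbb S$, and let $V_\lambda(H)=\int\|\pi'-\theta^\lambda(H)\|^2\lambda(d\pi'\mid H)$ be its posterior variance. Then $\mathbb E_dV_\lambda(H)\le C/d$ for all $d\ge1$.*

*Proof.* Fix a row $g$ and columns $x\ne y$. Put $R=\theta^\lambda_{gx}/(\theta^\lambda_{gx}+\theta^\lambda_{gy})$, and write $\langle\cdot\rangle$ for the $\lambda$-posterior mean given $H$. Direct calculation gives
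$$R(H+e_{gx})-R(H+e_{gy})=\frac{\kappa_{xy}}{\langle\pi_{gx}(\pi_{gx}+\pi_{gy})\rangle\langle\pi_{gy}(\pi_{gx}+\pi_{gy})\rangle}\ge\kappa_{xy},\tag{8}$$
where $\kappa_{xy}=\langle\pi_{gx}^2\rangle\langle\pi_{gy}^2\rangle-\langle\pi_{gx}\pi_{gy}\rangle^2\ge0$.

For two independent posterior draws,
$$\pi'_{gx}-\pi''_{gx}=\sum_{y\ne x}(\pi'_{gx}\pi''_{gy}-\pi''_{gx}\pi'_{gy}).$$
The $y$-th summand has second moment $2\kappa_{xy}$. The posterior variance of $\pi_{gx}$ is therefore at most $K\sum_{y\ne x}\kappa_{xy}$.

It remains to average the left side of (8). Since $\mu$ has a bounded density, we may replace it by the uniform distribution on $\mathbb S$ at the cost of a constant factor. The probability of $H$ then depends only on its row sums. Given $J=H_{gx}+H_{gy}$ and all other entries, $H_{gx}$ is uniform on $\{0,\dots,J\}$. The differences in (8) telescope, so their average is at most $1/(J+1)$.

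Given $\pi$, the variable $J$ is binomial, so
$$\mathbb E\Big[\frac1{J+1}\,\Big|\,\pi\Big]\le\frac1{d\rho_g(\pi_{gx}+\pi_{gy})}.$$
The right side has mean $O(1/d)$, because $\pi_{gx}+\pi_{gy}$ equals one when $K=2$ and is $\mathrm{Beta}(2,K-2)$ otherwise. ∎

*Proof of Theorem 1(b).* By Lemma 5, it suffices to bound $\Phi_L$. In the balanced case, let $\mathcal E$ be a spanning tree of hardest pairs. Otherwise, let $\mathcal E$ consist of one hardest pair. Fix $\lambda$ with at most $L$ atoms and a number $T_{gh}$ for each edge of $\mathcal E$. We show that
$$\sum_{\mathcal E}\Phi_{gh}(\lambda,T_{gh})\ge\frac c{k^2}\sum_{d\ge Ck^2}\nu_d.\tag{9}$$
By Lemma 6, we may assume that all $|T_{gh}-1|<\varepsilon$, for a small constant $\varepsilon$.

First, extend $\mathcal E$ to a spanning tree. Let $w(\theta)\in\mathbb R^D$ list the values $\log(\theta_{hx}/\theta_{gx})$ over its edges and all columns. Choose an invertible matrix $\pi^\circ$ with $\psi(\pi^\circ)\ne0$ and with distinct entries in each column.

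The matrix $(\theta_{gx}/\theta_{1x})_{g,x}$ is a smooth function of $w(\theta)$, and it maps the first row of $\theta$ to the all-ones vector. It is invertible when $w(\theta)$ is near $w(\pi^\circ)$. In that region, $\theta$ is therefore determined by $w(\theta)$ and depends smoothly on it. In particular, for a small ball $U$ around $\pi^\circ$, the image of $\mu|_U$ under $w$ has bounded density and bounded support.

Second, let $\eta$ be a small constant, and consider the event that

1. $\pi\in U$;
2. $\|\theta^\mu(H)-\pi\|\le\eta/k$ and $V_\lambda(H)\le(\eta/k)^2$;
3. $|W^\mu_{gh}(H,x)-T_{gh}W^\lambda_{gh}(H,x)|\le\eta/k$ for all edges of $\mathcal E$ and all $x$.

We claim that on this event, $D_*$ coordinates of $w$ that belong to $\mathcal E$ involve only entries of $\theta^\lambda(H)$ that are at least $c$. If $U$, $\varepsilon$, and $\eta$ are small, the weights $W^\lambda_{gh}(H,x)$ on $\mathcal E$ are close to the corresponding coordinates of $w(\pi^\circ)$. In the balanced case, $\theta^\lambda(H)$ is then close to $\pi^\circ$, and the claim follows.

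In the other case, $c\le|W^\lambda(H,x)|\le C$ for all $x$, and
$$\sum_x\theta^\lambda_{gx}(H)\big(e^{W^\lambda(H,x)}-1\big)=0.$$
One entry of row $g$ is at least $1/K$, so a second entry is at least $c$. The corresponding entries of row $h$ are also at least $c$. This proves the claim.

Third, condition 2 implies that some atom $\Lambda$ lies within $\eta/k$ of $\theta^\lambda(H)$. Hence these $D_*$ coordinates of $w(\pi)$ lie within $C\eta/k$ of the numbers $T_{gh}\log(\Lambda_{hx}/\Lambda_{gx})$. There are at most $L$ atoms and $K^2$ choices of coordinates. The event therefore has probability at most
$$CL(\eta/k)^{D_*}=C\eta^{D_*}.$$
Choose $\eta$ so that this is at most $\mu(U)/4$.

Finally, the posterior mean has no larger squared error than the estimator $H_{gx}/(d\rho_g)$, so
$$\mathbb E_d\|\theta^\mu(H)-\pi\|^2\le C/d.\tag{10}$$
By (10), Lemma 7, and Markov's inequality, condition 2 fails with probability at most $\mu(U)/4$ once $d\ge Ck^2$. Condition 3 must then fail with probability at least $\mu(U)/2$. Each such $d$ contributes at least $\nu_d(\eta/k)^2\mu(U)/2$ to the left side of (9). ∎

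## B. Proof of Theorem 2

Let $\kappa>0$ be the smallest KL divergence between two rows of the mean confusion matrix. Fix an integer $\ell\ge8(a+1)$ such that
$$b\sum_{N>\ell}Np_N\le c_1:=p_1\kappa/2.\tag{11}$$
Constants may now depend on $\ell$. Throughout, $\lambda=\lambda_k$ is the distribution from Section 5.

**Lemma 8.** *The MAP estimate of the model $(\lambda,\rho)$ satisfies*
$$\limsup_r\frac1r\log\limsup_n\mathbb E\mathscr L(\hat G,G)\le\max_{g\ne h}\sum_zP_g(z)e^{s_{gh}W^\lambda_{gh}(z)}-1.$$

*Proof.* Put $F_j(G')=\log M_\lambda(H_j(G'))-\log M_\lambda(H_j(G))$ and $b_0=-\log\min_g\rho_g$. Changing one coordinate of $G'$ in $A_j$ changes $F_j$ by at most $b$. If $S$ is the error set of the MAP estimate, then
$$b_0|S|+\sum_jF_j(\hat G)\ge0.\tag{12}$$
Fix $N_0$ and $\eta\in(0,1)$, and let $\varepsilon=(\eta/(eN_0^3))^2$. Below, $r$ is large and fixed, and "with high probability" refers to $n\to\infty$.

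First, we show that $|S|\le\varepsilon n$ with high probability. Condition on $G$, and let $G'$ differ from it in $t\ge\varepsilon n$ places. For workloads at most $\ell$, the model likelihood is the true likelihood, so the mean of $F_j(G')$ is minus a KL divergence. For workload one, this mean is at most $-\kappa t/n$. For any workload $N$, it is at most $bNt/n$. By (11),
$$\mathbb E\big[F_j(G')\mathbf 1\{N_j\le N_1\}\big]\le-c_1\varepsilon\qquad\text{for every }N_1\ge\ell.$$

Choose $N_1$ so that $b\sum_jN_j\mathbf 1\{N_j>N_1\}\le c_1\varepsilon m/4$ with high probability. By Hoeffding's inequality, the truncated sum exceeds $-c_1\varepsilon m/2$ with probability at most $(2K)^{-n}$ when $r$ is large. A union bound shows that, with high probability, all such $G'$ satisfy
$$\sum_jF_j(G')\le-c_1\varepsilon m/4<-b_0n.$$
By (12), none of them is the MAP estimate.

Second, call a worker light if $N_j\le N_0$. For a fixed set of $t\le\varepsilon n$ tasks, the number of light workers who meet it at least twice is binomial with mean at most $rN_0^2t^2/n$. The probability that this number reaches $\eta rt/N_0$ is at most
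$$\Big(\frac{eN_0^3t}{\eta n}\Big)^{\eta rt/N_0}\le(t/n)^{3t}$$
for large $r$. Moreover, $\sum_{1\le t\le\varepsilon n}\binom nt(t/n)^{3t}\to0$. With high probability, therefore, the light workers who meet $S$ at least twice give at most $\eta r|S|$ labels to $S$.

Finally, let $\bar W$ equal $W^\lambda$ on light symbols and $b$ on all others. If $A_j\cap S=\{i\}$, then $F_j(\hat G)=W^\lambda_{G_i\hat G_i}(z_{ij})$. In all cases, $F_j(\hat G)\le b|A_j\cap S|$. Thus (12) gives $\sum_{i\in S}Y_{i\hat G_i}\ge0$, where
$$Y_{ih}=b_0+2b\eta r+\sum_{j:\,i\in A_j}\bar W_{G_ih}(z_{ij}).$$
Since $1+y\le e^{sy}/s$ for $0<s\le1$,
$$|S|\le\sum_{i\in S}(1+Y_{i\hat G_i})\le C\sum_{i=1}^n\sum_{h\ne G_i}e^{s_{G_ih}Y_{ih}}.$$
By (4), the conditional independence of the workers, and bounded convergence,
$$\limsup_n\mathbb E\mathscr L\le C\sum_{g\ne h}\exp\Big\{r\Big(2b\eta+\sum_zP_ge^{s_{gh}\bar W_{gh}}-1\Big)\Big\}.$$
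Let $r\to\infty$, and then let $\eta\to0$ and $N_0\to\infty$. ∎

**Lemma 9.** *Let $\Psi=\log(M_\lambda/M_\mu)$ and $y=\sqrt d/k$, where $d\ge1$. Then*
$$d\,\mathbb E_d\|\theta^\lambda-\theta^\mu\|^2\le C\min\{y^2,y^{\ell/2}\},\qquad\mathbb E_d\Psi^2\le C\min\{y^4,y^{\ell/2}\}.$$

*Proof.* Put $Z=\|(H_{gx}-d\rho_g\pi_{gx})_{g,x}\|/\sqrt d$. By Hoeffding's inequality, $Z$ has sub-Gaussian tails, uniformly in $d$ and $\pi$. For $\pi'\in\mathbb S_\delta$, put $u=\sqrt d\,\|\pi'-\pi\|$.

The log-likelihood ratio $\log(\pi'^H/\pi^H)$ differs from $-d\sum_g\rho_g\mathrm{KL}(\pi_{g*}\|\pi'_{g*})$ by at most $Zu/\delta$. On $\mathbb S_\delta$, KL divergence is comparable to squared distance. Hence, for some $c_0>0$,
$$-C(u^2+Z^2)\le\log(\pi'^H/\pi^H)\le-2c_0u^2+CZ^2.\tag{13}$$

First, we prove a bound that is valid for every $d$. Let $\varepsilon$ be the smallest dyadic side length that is at least $\max\{1/k,1/\sqrt d\}$. Let $B_\pi$ be the dyadic cube of this side containing $\pi$. By construction, $\lambda(B_\pi)=\mu(B_\pi)$. Define
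$$\Gamma(\pi)=\frac1{\mu(B_\pi)}\int e^{-c_0u^2}\,d(\lambda+\mu)(\pi').$$
Since $d\varepsilon^2\ge1$,
$$\mathbb E\Gamma\le\int\sum_B\sup_{\pi\in B}e^{-c_0d\|\pi'-\pi\|^2}\,d(\lambda+\mu)(\pi')\le C.$$
Consequently, $V=1+d\varepsilon^2+Z^2+\log(1+\Gamma)$ satisfies $\mathbb E_dV^4\le C\max\{1,y^8\}$.

For $\lambda'\in\{\lambda,\mu\}$, inequality (13) gives
$$\mu(B_\pi)e^{-CV}\le\frac{M_{\lambda'}(H)}{\pi^H}\le\int e^{c_0u^2}\frac{\pi'^H}{\pi^H}\,d\lambda'(\pi')\le\mu(B_\pi)e^{CV}.$$
Taking ratios and applying Jensen's inequality to the posterior, we obtain
$$|\Psi|+d\|\theta^\lambda-\pi\|^2+d\|\theta^\mu-\pi\|^2\le CV.\tag{14}$$
This proves the lemma for $y\ge1$.

Second, suppose that $y\le1$. Let $\zeta$ be a complex matrix with zero row sums and $\|\zeta\|\le2\sqrt{D/d}$. The inequality $|1+t|\le\exp(\operatorname{Re}t+|t|^2/2)$ gives
$$|(\pi+\zeta)^H|\le Ce^{CZ}\pi^H.$$

Fix $H$, and let $F(\pi')$ be either $\pi'^H$ or an entry of $\sqrt d\,(\pi'-\theta^\lambda(H))\pi'^H$. By (14), $|F|\le C\sqrt V\,e^{CZ}\pi^H$ on this complex ball around $\pi$.

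The cube $B$ of side $1/k$ containing $\pi$ has diameter $y/2$ times the radius of the ball. By Cauchy's estimates, the degree-$\ell$ Taylor polynomial at $\pi$ approximates $F$ on $B$ to within $Cy^\ell\sqrt V\,e^{CZ}\pi^H$. The moments match on $B$, so
$$\Big|\int_BF\,d(\lambda-\mu)\Big|\le C\mu(B)\,y^\ell\sqrt V\,e^{CZ}\pi^H.$$

Average this over $\pi\sim\mu(\cdot\mid B)$ and sum over $B$. Then multiply by $P^d_\pi(H)/\pi^H$, which does not depend on $\pi$, and sum over $H$. Using
$$\int(\pi'-\theta^\lambda)\pi'^H\,d(\mu-\lambda)=M_\mu(H)(\theta^\mu-\theta^\lambda),$$
we obtain
$$\mathbb E_d|e^\Psi-1|+\sqrt d\,\mathbb E_d\|\theta^\lambda-\theta^\mu\|\le Cy^\ell\,\mathbb E_d\big[\sqrt V\,e^{CZ}\big]\le Cy^\ell.$$

Finally, let $Y$ be $|\Psi|$ or $\sqrt d\,\|\theta^\lambda-\theta^\mu\|$. Then $\mathbb E_d\min(1,Y)\le Cy^\ell$, and (14) gives $Y^2\le CV^2\min(1,Y)$. The Cauchy–Schwarz inequality yields $\mathbb E_dY^2\le Cy^{\ell/2}$. ∎

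*Proof of Theorem 2.* Fix $g\ne h$ and $s=s_{gh}$. We have
$$\sum_zP_ge^{sW^\lambda}-1=-I_{gh}+\sum_d\nu_d\,\mathbb E_d\,\Xi(\theta^\mu,\theta^\lambda),\tag{15}$$
where
$$\Xi(\theta,\theta')=\sum_x\theta_{gx}\big[(\theta'_{hx}/\theta'_{gx})^s-(\theta_{hx}/\theta_{gx})^s\big].$$
The term $d=0$ vanishes because $\lambda$ and $\mu$ have the same mean. For $d\ge1$, put $\omega=\min\{y^2,y^{\ell/4}\}$. We show that $|\mathbb E_d\Xi|\le C\omega/d$.

First, expand $\Xi$ in the coordinates $\log(\theta'_{vx}/\theta'_{vK})$, where $v\in[K]$ and $x<K$. Between $\theta^\mu(H)$ and $\theta^\lambda(H)$, this coordinate changes by exactly
$$\nabla_{vx}\Psi(H):=\Psi(H+e_{vx})-\Psi(H+e_{vK}).$$
Both matrices lie in $\mathbb S_\delta$. Thus there are fixed smooth functions $\varphi_{vx}$ with
$$\Xi(\theta^\mu,\theta^\lambda)=\sum_{v,\ x<K}\varphi_{vx}(\theta^\mu)\nabla_{vx}\Psi+O(\|\theta^\lambda-\theta^\mu\|^2).$$

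By Lemma 9, the remainder has mean $O(\omega/d)$. Also, $|\nabla_{vx}\Psi|\le C\|\theta^\lambda-\theta^\mu\|$. By (10), Lemma 9, and the Cauchy–Schwarz inequality, replacing $\varphi_{vx}(\theta^\mu)$ with $\varphi_{vx}(\pi)$ changes the mean by $O(\omega/d)$.

Second, we bound the linear term. Let $\bar\Psi(\pi)=\sum_HP^{d+1}_\pi(H)\Psi(H)$, and let $\partial$ denote differentiation in the direction $e_{vx}-e_{vK}$. Differentiating the multinomial law gives
$$\partial\bar\Psi(\pi)=(d+1)\rho_v\sum_HP^d_\pi(H)\nabla_{vx}\Psi(H).$$
Integration by parts now gives
$$\big|\mathbb E_d[\varphi_{vx}(\pi)\nabla_{vx}\Psi]\big|=\frac1{(d+1)\rho_v}\Big|\int\bar\Psi\,\partial(\varphi_{vx}\psi^2)\,d\pi\Big|\le\frac Cd\big(\mathbb E_{d+1}\Psi^2\big)^{1/2}\le\frac{C\omega}d.$$
Here we used $|\partial(\varphi_{vx}\psi^2)|\le C|\psi|$, the Cauchy–Schwarz and Jensen inequalities, and Lemma 9.

Finally,
$$\frac\omega d=\frac1{k^2}\min\Big\{1,\frac d{k^2}\Big\}^{\ell/8-1}\le\frac1{k^2}\min\Big\{1,\frac d{k^2}\Big\}^a.$$
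For $L$ above a constant, choose a power of two $k\asymp L^{1/D}$ such that $\lambda_k$ has at most $L$ atoms. Lemma 8, (15), and $I_{gh}\ge I$ then give the theorem. For the remaining values of $L$, the bound follows from $\mathscr L\le1$ after enlarging $C_a$. ∎
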